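# Submetries Between Tropical Spaces of Different Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability measures on spaces of different dimensions can be compared by projecting one measure down or by lifting the other up. Talbut, Tramontano, Cao, Drton and Monod showed that, on tropical projective tori, the two resulting Wasserstein distances agree for certain tropical matrices, called simple projections. We determine all maps with this property, with no assumption of linearity. They are the submetries, that is, the maps sending every ball onto a ball of the same radius. For $m\ge 3$, we prove that every submetry $\mathbb R^n/\mathbb R\mathbf 1\to\mathbb R^m/\mathbb R\mathbf 1$ is given by $m$ functions of disjoint blocks of coordinates, all additively homogeneous of one degree $\lambda\in[-1,1]$, and we characterise the functions that occur. If $n<2m$, then up to a common sign they are the order-preserving functions of degree one. If $n\ge 2m$, every degree occurs. As a consequence, for $m\geq 3$ the submetries of degree one have the homotopy type of a wedge of $(n-m)$-spheres. We also show that, for large $N$, a submetry of degree zero can collapse the space of phylogenetic trees on $N$ leaves to a point while retaining a fixed fraction of the ambient dimension.

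**Keywords:** Simple projection; submetry; topical function; tropical projective torus; Wasserstein metrics; zonotope.

## 1 Introduction

To compare distributions on spaces of different dimensions, one must first decide which maps between the spaces to allow. In Euclidean space, Cai and Lim (2022) allow the affine maps whose linear part has orthonormal rows. They prove that the Wasserstein distance obtained by projecting one measure equals the distance obtained by embedding the other. Motivated by phylogenetic trees with different leaf sets, Talbut et al. (2023) prove the same equality on tropical projective tori. Their maps are the *simple projections*, in which each output is a maximum of shifted inputs and no input is used twice.

In the Euclidean case, the equality itself forces the choice of maps. The tropical maps, by contrast, were selected from among tropical matrices, and the tropical metric does not require tropical linearity. This leads to our question: *which maps between tropical projective tori make projection and embedding equivalent?*

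A standard argument shows that these maps are the *submetries* of Berestovskii (1987), so the problem is to classify them. Submetries of Riemannian manifolds have a developed structure theory (Berestovskii and Guijarro, 2000; Kapovitch and Lytchak, 2022), which uses curvature bounds that polyhedral norms lack. For normed spaces, Bates et al. (1999) study the larger class of Lipschitz quotient maps by affine approximation. The closest result known to us concerns isometries. The tropical projective torus is isometric to the Hilbert geometry of a simplex, whose isometry group was found by de la Harpe (1993) for the triangle and by Lemmens and Walsh (2011) in general. That group is finite modulo translations. When the dimension drops, there are infinite-dimensional families of nonlinear submetries, and to our knowledge they have not been classified.

We show that one feature of simple projections is nevertheless forced. If the target has $m\ge3$ coordinates, every submetry has the form
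$$[x]\longmapsto [f_1(x_{J_1}),\dots,f_m(x_{J_m})]$$
for fixed, pairwise disjoint sets $J_1,\dots,J_m$, and we determine exactly which $f_i$ occur. The main difficulty is global: we must exclude maps in which an input serves one output in one region and another output elsewhere. Such maps do exist on half-spaces. Our argument applies whenever the unit balls are zonotopes, and in equal dimensions it recovers the isometry group above.

Section 2 fixes the setting and reduces the question to submetries. Section 3 proves the structure theorem for maps out of $\ell_\infty^n$. Section 4 derives the tropical classification and its consequences, including those for tree space. Section 5 gives a finite formula for the distance defined by submetries of degree one, and Section 6 concludes.

## 2 Background and Preliminaries

We recall the tropical objects that we need, and then the two Wasserstein distances.

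*Notation.* We write $[n]=\{1,\dots,n\}$, $e_j$ for the standard basis vectors, and $\ell_\infty^n$ for $\mathbb R^n$ with the supremum norm. Balls $B(x,r)$ are closed. A *coordinate line* is a line $x+\mathbb Re_j$. For a function $g$ on $\mathbb R^n$, let $J(g)$ be the set of $j$ for which $g$ is non-constant on some line $x+\mathbb Re_j$. Thus $g$ is a function of the coordinates in $J(g)$ alone. "Monotone" means non-decreasing or non-increasing.

### 2.1 The Tropical Projective Torus and Topical Functions

The *tropical projective torus* is $X_n=\mathbb R^n/\mathbb R\mathbf 1$, with the norm $\|x\|_{\rm tr}=\max_jx_j-\min_jx_j$ and the associated metric $d_{\rm tr}$. We write $\pi_n(x)=[x]$ for the class of $x$. Directly from the definition,
$$\pi_n\big(x+[-r,r]^n\big)=B([x],2r).\tag{1}$$

A *simple projection* $X_n\to X_m$ is a map given by
$$(Mx)_i=\max_{j\in J_i}\,(M_{ij}+x_j),$$
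where the $M_{ij}$ are real and $J_1,\dots,J_m\subseteq[n]$ are non-empty and pairwise disjoint.

**Definition 1** (Degree, topical function). A function $g:\mathbb R^n\to\mathbb R$ has *degree* $\lambda$ if $g(x+t\mathbf 1)=g(x)+\lambda t$ for all $x$ and $t$. It is *topical* if it has degree one and preserves the coordinatewise order. It is *signed topical* if $g(x)=h(v_1x_1,\dots,v_nx_n)$ for a topical $h$ and some $v\in\{\pm1\}^n$.

Maxima, minima, medians, weighted means and $\log\sum_je^{x_j}$ are topical. By Crandall and Tartar (1980), a function of degree one is topical if and only if it is 1-Lipschitz on $\ell^n_\infty$. A topical function satisfies
$$g(x)-g(x')\le\max_{j\in J}\,(x_j-x'_j)\qquad\text{whenever } J\supseteq J(g).\tag{2}$$

### 2.2 Projection and Embedding Wasserstein Distances

Fix $p\in[1,\infty)$. Let $W_p$ be the $p$-Wasserstein distance for $d_{\rm tr}$, and let $P_p(X_n)$ be the set of probability measures with finite $p$th moment. For a family $\mathcal F$ of Borel maps $X_n\to X_m$, and for $\mu\in P_p(X_m)$ and $\nu\in P_p(X_n)$, put
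$$W^-_{\mathcal F}(\mu,\nu)=\inf_{\phi\in\mathcal F}W_p(\mu,\phi_*\nu),\qquad W^+_{\mathcal F}(\mu,\nu)=\inf_{\phi\in\mathcal F}\ \inf_{\alpha:\ \phi_*\alpha=\mu}W_p(\alpha,\nu).$$
Talbut et al. (2023, Section 4.1) prove that $W^-_{\mathcal F}=W^+_{\mathcal F}$ for every family of simple projections. We look for the largest class of maps for which this statement holds.

**Definition 2** (Submetry). A map $\phi$ between metric spaces is a *submetry* if $\phi(B(x,r))=B(\phi(x),r)$ for all $x$ and all $r\ge0$.

The following reduction is the standard lifting of transport plans through a submetry; compare Galaz-García et al. (2018) and Bauer et al. (2026). We include it for completeness.

**Proposition 3.** *A Borel map $\phi:X_n\to X_m$ satisfies $W^-_{\{\phi\}}=W^+_{\{\phi\}}$ if and only if it is a submetry. Hence $W^-_{\mathcal F}=W^+_{\mathcal F}$ for every family $\mathcal F$ of submetries.*

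*Proof.* For $\mu=\delta_y$ and $\nu=\delta_x$, the equality reads $d_{\rm tr}(y,\phi(x))=d_{\rm tr}(x,\phi^{-1}(y))$. So $\phi$ is surjective, and taking $y=\phi(x')$ shows that it is 1-Lipschitz. Its fibres are then closed, so the distance to a fibre is attained. Hence $\phi$ is a submetry.

Conversely, a submetry is 1-Lipschitz, which gives $W^-_{\{\phi\}}\le W^+_{\{\phi\}}$. The sets $\phi^{-1}(y)\cap B(x,d_{\rm tr}(\phi(x),y))$ are non-empty and compact, and have closed graph in $(x,y)$. They admit a Borel selection $\sigma(x,y)$ by the Kuratowski–Ryll-Nardzewski theorem. By the gluing lemma, choose $U\sim\nu$ and $V\sim\mu$ such that $(\phi(U),V)$ is an optimal coupling. The law $\alpha$ of $\sigma(U,V)$ satisfies $\phi_*\alpha=\mu$ and $W_p(\alpha,\nu)\le W_p(\mu,\phi_*\nu)$. ∎

**Remark 4.** In Euclidean space the classification is elementary. For a submetry $g:\mathbb R^n\to\mathbb R$, take points at distance $r$ from $0$ where $g=g(0)\pm r$, and let $r\to\infty$. This gives unit vectors $u,u'$ with $u\cdot x\le g(x)-g(0)\le u'\cdot x$ for all $x$, so $g$ is affine. It follows that the Euclidean submetries are exactly the maps of Cai and Lim.

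## 3 Building Tools in the Supremum Norm

By (1), a submetry out of $X_n$ lifts to a submetry out of $\ell^n_\infty$, after rescaling the target. We study such maps in three stages: one real output, two real outputs, and a general zonotopal target.

### 3.1 Scalar Submetries

A *scalar submetry* is a submetry $\ell_\infty^n\to\mathbb R$.

**Lemma 5.** *For $g:\mathbb R^n\to\mathbb R$, the following are equivalent.*

*(a) $g$ is a scalar submetry.*

*(b) $g$ is Lipschitz, is monotone on each coordinate line, and satisfies $\sum_j|\partial_jg|=1$ almost everywhere.*

*(c) $g$ is both a finite minimum and a finite maximum of signed topical functions.*

*In this case $\sum_j|\partial_jg|=1$ at every point of differentiability, and for each $x$ there is $v\in\{\pm1\}^n$ such that*
$$g(x+tv)=g(x)-t\qquad\text{for all }t\ge0.\tag{3}$$

*Proof.* (a)⇒(b). The function $g$ is 1-Lipschitz, and its maximum on $B(x,r)$ is $g(x)+r$. Letting $r\to0$ gives $\sum_j|\partial_jg(x)|=1$ wherever $g$ is differentiable.

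Let $x^-,x,x^+$ lie in this order on a line parallel to $e_j$, and let $r\ge\|x^+-x^-\|_\infty$. Choose $y\in B(x,r)$ with $g(y)=g(x)+r$. One of $x^\pm$ is obtained from $x$ by moving the $j$th coordinate in the direction of $y_j$; if $y_j=x_j$, take either. This point is still within distance $r$ of $y$, so its value is at least $g(x)$. Thus $g(x)\le\max\{g(x^-),g(x^+)\}$. Applying this also to $-g$, we see that $g(x)$ always lies between $g(x^-)$ and $g(x^+)$. Hence $g$ is monotone on the line.

(b)⇒(a). By monotonicity on coordinate lines, the minimum of $g$ on the cube $B(x,r)$ is
$$h(x,r)=\min_{v\in\{\pm1\}^n}g(x+rv).$$
For almost every $(x,r)$ with $r>0$, the Lipschitz function $h$ is differentiable at $(x,r)$, and $g$ is differentiable with $\sum_j|\partial_jg|=1$ at all the points $x+rv$. Fix such a pair and a minimising $v$. Since $x+rv$ minimises $g$ on the cube, $v_j\,\partial_jg(x+rv)\le0$ for every $j$. The non-negative function $s\mapsto g(x+sv)-h(x,s)$ vanishes at $s=r$, so
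$$\partial_rh(x,r)=\sum_jv_j\,\partial_jg(x+rv)=-1.$$
By Fubini's theorem and continuity, $h(x,r)=g(x)-r$ everywhere. In the same way the maximum on the cube is $g(x)+r$. Since cubes are connected, (a) follows.

For fixed $x$, some $v$ satisfies $g(x+rv)=g(x)-r$ for arbitrarily large $r$. As $g$ is 1-Lipschitz, this $v$ satisfies (3).

(a)⇒(c). For $v\in\{\pm1\}^n$, the quantity $g(x-tv)+t$ is non-decreasing in $t$. Let $h_v(x)\ge g(x)$ be its limit as $t\to\infty$. Either $h_v\equiv\infty$, or $h_v$ is 1-Lipschitz with $h_v(x+sv)=h_v(x)+s$, and so is signed topical. By (3), $g=\min_vh_v$. Applying this to $-g$ expresses $g$ as a maximum.

(c)⇒(a). The function $g$ is 1-Lipschitz. At any $x$, a function attaining the minimum decreases at unit speed along some sign vector, and therefore so does $g$. The expression as a maximum gives a sign vector along which $g$ increases at unit speed. ∎

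**Example 6.** Topical functions are scalar submetries. So is
$$\chi(u_1,\dots,u_q)=\operatorname{sgn}(u_1\cdots u_q)\,\min_s|u_s|,$$
by (b). For $q\ge2$, its direction of monotonicity differs between parallel lines.

### 3.2 Separation of Variables

The next proposition is the central step. It turns separation on each line into separation on the whole space.

**Proposition 7.** *Let $f,g$ be scalar submetries on $\ell_\infty^n$. Suppose that on each coordinate line at least one of them is constant. Then $J(f)\cap J(g)=\emptyset$.*

*Proof.* A *$k$-box* is a set $Q=\prod_jQ_j\subset\mathbb R^n$ in which $k$ of the factors have two elements and the others have one. We regard it as the vertex set of a $k$-dimensional cube graph. A *$j$-edge* is an edge parallel to $e_j$. A function *varies* on an edge if its values at the two ends differ. A direction $j$ is *shared* in $Q$ if $f$ varies on some $j$-edge and $g$ varies on some $j$-edge. We call $Q$ *mixed* if it has a shared direction.

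Suppose that $j\in J(f)\cap J(g)$. Choose lines parallel to $e_j$ on which $f$ and $g$, respectively, are non-constant. By monotonicity, each function takes different values at $x_j=-R$ and $x_j=R$ on its line when $R$ is large. So mixed boxes exist. Let $k$ be the least dimension of a mixed box anywhere in $\mathbb R^n$. The hypothesis gives $k\ge2$.

*Step 1: every mixed $k$-box $Q$ has antipodal vertices $a,b$ such that $f$ varies exactly on the edges at $a$, and $g$ varies exactly on the edges at $b$.*

Let $j$ be shared, and let $E_j$ and $E_j'$ be $j$-edges on which $f$ and $g$, respectively, vary. By minimality they lie in no common facet, so they are antipodal. This holds for every choice of the two edges, so both are unique.

Let $l$ be another direction of $Q$, and consider the square with directions $j,l$ containing $E_j$. The function $f$ varies on exactly one of its $j$-edges, so it also varies on one of its $l$-edges. The same argument applies to $g$ and $E_j'$. Thus every direction $l$ is shared, $f$ varies on a unique $l$-edge $E_l$, and $E_l$ meets $E_j$.

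Any direction may now play the role of $j$, so the $k$ edges $E_l$ meet pairwise. The cube graph has no triangles, so they have a common vertex $a$. The edges $E'_l$ then meet at the antipodal vertex $b$. This proves Step 1.

Fix such a box. Deleting a vertex leaves the cube graph connected, so $f$ is constant on $Q\setminus\{a\}$ and $g$ is constant on $Q\setminus\{b\}$. Since $k\geq 2$, we can choose $c\in Q\setminus\{a,b\}$. After changing the signs of $f$ and $g$ if necessary, we have $f(a)>f(c)$ and $g(b)>g(c)$.

By hypothesis, $(f+g)/2$ is monotone on coordinate lines, and $\nabla f$ and $\nabla g$ have disjoint supports wherever both exist. So $(f+g)/2$ is a scalar submetry by Lemma 5. Apply (3) to it at $c$. As $f$ and $g$ are both 1-Lipschitz, we obtain $v\in\{\pm1\}^n$ with
$$f(c+tv)=f(c)-t,\qquad g(c+tv)=g(c)-t\qquad(t\ge0).\tag{4}$$

*Step 2: for all $t\ge0$, $f$ is constant on $(Q\setminus\{a\})+tv$ and $g$ is constant on $(Q\setminus\{b\})+tv$.*

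The set $T$ of such $t$ is closed and contains $0$. By (4) and the Lipschitz bound, for all $t\geq 0$,
$$f(a+tv)\ge f(a)-t>f(c+tv),\qquad g(b+tv)\ge g(b)-t>g(c+tv).$$
So if $t\in T$, then $f$ varies on all edges of $Q+tv$ at $a+tv$, and $g$ varies on all edges at $b+tv$. By continuity, the same is true for $t'$ near $t$. Then $Q+t'v$ is a mixed $k$-box, and by Step 1 the two functions vary on no further edges. Hence $t'\in T$. Thus $T$ is also open in $[0,\infty)$, and $T=[0,\infty)$.

*Step 3: a contradiction.*

Let $w\in Q$ be the vertex with $w_j=\min Q_j$ if $v_j=1$, and $w_j=\max Q_j$ if $v_j=-1$. Take $t\ge\operatorname{diam}Q$. For every $u\in Q$ and every $j$,
$$v_j(w_j+tv_j-u_j)=t-|w_j-u_j|\in[0,t].$$
So $w+tv$ is within distance $t$ of both $a$ and $b$. Therefore
$$f(w+tv)\ge f(a)-t>f(c+tv),\qquad g(w+tv)\ge g(b)-t>g(c+tv).$$
By Step 2, the first inequality forces $w=a$ and the second forces $w=b$. This is impossible. ∎

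### 3.3 Zonotopal Targets

Let $Y$ be a normed space whose unit ball is a zonotope $Z=\sum_{i=1}^m[-z_i,z_i]$, where the $z_i$ are non-zero and pairwise non-parallel. The $z_i$ may be linearly dependent, so a map into $Y$ has no preferred components along them. We show that a submetry does.

**Theorem 8.** *A map $F:\ell_\infty^n\to Y$ is a submetry if and only if*
$$F(x)=\sum_{i=1}^mf_i(x)\,z_i$$
*for scalar submetries $f_1,\dots,f_m$ whose sets $J(f_i)$ are pairwise disjoint. The $f_i$ are unique up to additive constants.*

*Proof.* Given such $f_i$, the map $(f_1,\dots,f_m)$ sends each cube onto a cube of the same radius. The linear map $e_i\mapsto z_i$ sends $[-1,1]^m$ onto $Z$. So $F$ is a submetry.

Conversely, let $F$ be a submetry.

*Step 1: $F$ maps each coordinate line monotonically into a straight line.*

For a non-zero linear functional $\ell$ on $Y$, the function $\ell\circ F/\sum_i|\ell(z_i)|$ is a scalar submetry. By Lemma 5, it is monotone on coordinate lines. So if $x^-,x,x^+$ lie in this order on a coordinate line, no functional separates $F(x)$ from the segment $[F(x^-),F(x^+)]$. Hence $F(x)$ lies on that segment.

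*Step 2: the straight line can be taken parallel to some $z_i$.*

Wherever $F$ is differentiable, Lemma 5 gives
$$\sum_j|\ell(\partial_jF)|=\sum_i|\ell(z_i)|\qquad\text{for all }\ell.$$
For a line $L$ through the origin of $Y$, compare the jumps in the $\ell$-derivatives of the two sides at a generic point of the hyperplane annihilating $L$. This shows that the vectors $\partial_jF$ lying in $L$ have the same total length as the vectors $z_i$ lying in $L$. Thus every $\partial_jF$ belongs to $C=\bigcup_i\mathbb Rz_i$, and
$$\sum_{j:\ \partial_jF\in\mathbb Rz_i}\|\partial_jF\|=\|z_i\|\qquad(i\in[m]).\tag{5}$$

By the theorems of Rademacher and Fubini, $F$ is differentiable at almost every point of almost every line parallel to $e_j$. If $F$ is non-constant on such a line, then $\partial_jF\ne0$ at one of these points, and this vector gives the direction of the image. Hence $F(x+te_j)-F(x)\in C$ for almost every $x$ and all $t$. Since $C$ is closed, this holds for every $x$.

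*Step 3: the increments of $F$ lift consistently to $\mathbb R^m$.*

Define a continuous map $\kappa:C\to\mathbb R^m$ by $\kappa(sz_i)=se_i$. For $x,x'$ on a common coordinate line, put
$$\omega(x,x')=\kappa\big(F(x')-F(x)\big).$$
This is antisymmetric, and additive along each coordinate line. We claim that its sum around every axis-parallel rectangle is zero.

In the plane of the rectangle, give a horizontal line colour $0$ if $F$ is constant on it. Otherwise give it the colour $i$ for which its image is parallel to $z_i$. The heights of each colour $i\ge1$ form an open set, because $\mathbb Rz_i\setminus\{0\}$ is open in $C$. In particular, the heights of colour $0$ form a closed set.

Cut the interval of heights of the rectangle at its first and last heights of colour $0$, if there are any. Each resulting closed interval is of one of two kinds:

1. both of its end heights have colour $0$; or
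2. its interior has no height of colour $0$, so that by connectedness and continuity all horizontal increments at its heights lie in a single $\mathbb Rz_i$.

Cut the other side of the rectangle in the same way, using vertical lines. By additivity, it suffices to treat each of the resulting rectangles.

If one of its two intervals is of the first kind, then $F$ is constant on two opposite sides. The other two sides have equal increments, and the sum vanishes. If both intervals are of the second kind, the sum has the form $se_i+s'e_{i'}$. Here $sz_i+s'z_{i'}=0$, because the increments of $F$ sum to zero. If $i=i'$, then $s+s'=0$. If $i\ne i'$, then $s=s'=0$, because the generators are not parallel. This proves the claim.

Write $x^{(l)}=(x_1,\dots,x_l,0,\dots,0)$ and define
$$f(x)=\sum_{l=1}^n\omega\big(x^{(l-1)},x^{(l)}\big)\in\mathbb R^m.\tag{6}$$
Suppose that $x$ and $x'$ differ only in coordinate $j$. Applying the claim to the rectangles with vertices $x^{(l-1)},x^{(l)},x'^{(l)},x'^{(l-1)}$ for $l>j$ gives
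$$f(x')-f(x)=\omega(x,x').\tag{7}$$

*Step 4: conclusion.*

By (6), $F=F(0)+\sum_if_iz_i$. By (7) and Step 1, each $f_i$ is Lipschitz and monotone on coordinate lines, and at most one $f_i$ is non-constant on any given coordinate line. Equation (5) now says that $\sum_j|\partial_jf_i|=1$ almost everywhere. So each $f_i$ is a scalar submetry by Lemma 5, and the sets $J(f_i)$ are pairwise disjoint by Proposition 7. Since the $z_i$ span $Y$, the constant $F(0)$ can be absorbed into the $f_i$.

Finally, any representation with disjoint sets $J(f_i)$ satisfies (7), which gives uniqueness. ∎

**Remark 9.** A normed space whose unit ball is a zonotope is the image of some $\ell^n_\infty$ under a linear submetry. Theorem 8 therefore describes the submetries between any two such spaces: they are the maps above that are constant on the cosets of the kernel.

## 4 Tropical Submetries for Different Dimensions

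We now return to tropical projective tori. After the classification, we describe the topology of the resulting space of maps and their behaviour on phylogenetic trees.

### 4.1 The Classification

**Theorem 10.** *Let $n\ge m\ge3$ and $p\in[1,\infty)$. For a Borel map $\phi:X_n\to X_m$, the following are equivalent.*

*(a) The projection and embedding $p$-Wasserstein distances defined by $\phi$ agree for all $\mu\in P_p(X_m)$ and $\nu\in P_p(X_n)$.*

*(b) $\phi$ is a submetry.*

*(c) There are $\lambda\in[-1,1]$ and scalar submetries $f_1,\dots,f_m$ of degree $\lambda$, with pairwise disjoint sets $J(f_i)$, such that*
$$\phi([x])=[f_1(x),\dots,f_m(x)].$$

*The number $\lambda$ and the sets $J(f_i)$ are determined by $\phi$, and so are the $f_i$ up to one common constant.*

*Proof.* Proposition 3 gives (a)⇔(b).

Let $Y$ be $X_m$ with the norm $\frac12\|\cdot\|_{\rm tr}$. By (1), its unit ball is the zonotope with generators $z_i=[e_i]$. These are pairwise non-parallel because $m\ge3$. Again by (1), $\phi$ is a submetry if and only if $\phi\circ\pi_n:\ell^n_\infty\to Y$ is one. Theorem 8 therefore gives (c)⇒(b). It also gives (b)⇒(c), apart from the assertion about degrees.

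To obtain that assertion, note that $\phi\circ\pi_n$ is invariant under adding $t\mathbf 1$. So
$$h(x,t)=f_i(x+t\mathbf 1)-f_i(x)$$
does not depend on $i$. As a function of $x$, it depends only on the coordinates in $J(f_1)$, and also only on those in $J(f_2)$. These sets are disjoint, so $h$ does not depend on $x$. It is then additive and 1-Lipschitz in $t$, so $h=\lambda t$ with $|\lambda|\le1$.

Uniqueness follows from Theorem 8, since the value $\phi([0])$ fixes the additive constants up to a common one. ∎

We call $\lambda$ the *degree* of $\phi$. Simple projections have degree one.

**Corollary 11.** *Let $n\ge m\ge3$.*

*(i) The submetries of degree one are exactly the maps $[f_1,\dots,f_m]$ whose components are topical functions of disjoint blocks of coordinates. Those of degree $-1$ are their negatives.*

*(ii) If $n<2m$, every submetry has degree $\pm1$.*

*(iii) If $n\ge2m$, every degree in $[-1,1]$ occurs.*

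*Proof.* The scalar submetries of degree one are the topical functions, by the Crandall–Tartar criterion and Lemma 5. This gives (i). If $n<2m$, one of the non-empty sets $J(f_i)$ is a singleton $\{j\}$. Then $f_i=\pm x_j+\text{const}$ by Lemma 5(b), which gives (ii). For (iii), take $f_i=\frac{1+\lambda}2x_{2i-1}-\frac{1-\lambda}2x_{2i}$. ∎

When $n=m$, all blocks are singletons, and we recover the isometry group $\mathbb R^{n-1}\rtimes(S_n\times\{\pm1\})$ of Lemmens and Walsh (2011, Theorem 1.2).

Simple projections also generate all submetries of degree one. By (2), with $J_i=J(f_i)$,
$$f_i(x)=\min_{u\in\mathbb R^n}\ \max_{j\in J_i}\,\big(f_i(u)-u_j+x_j\big).$$
This is the familiar min–max representation of a topical function (see Rubinov and Singer, 2001). It exhibits $(f_1,\dots,f_m)$ as a coordinatewise minimum of simple projections with a common support.

**Example 12** (The theorem is global). On the half-space $\{x_1>x_2\}\subset X_4$, consider
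$$[x]\mapsto[\max(x_1,x_4),\ \min(x_2,x_4),\ x_3].$$
At each point, $x_4<x_1$ or $x_4>x_2$. So near each point this map agrees with a submetry $X_4\to X_3$. However, as $x_4$ increases, the image moves first in direction $[e_2]$ and later in direction $[e_1]$. The map therefore has no representation with fixed disjoint blocks.

**Remark 13** (The case $m=2$). Here Theorem 8 applies with the single generator $[e_1-e_2]$. The submetries are the maps $[g,-g]$, where $g$ is a scalar submetry of degree zero. They need not have the form in Theorem 10(c). For $g=\chi\big(\frac{x_1-x_2}2,\frac{x_3-x_4}2\big)$, the gradient of $2g$ takes both values $\pm(e_1-e_2)$ on open sets. A decomposition $2g=f_1-f_2$ as in (c) would then need both $\lambda=1$ and $\lambda=-1$.

### 4.2 The Space of Submetries

Modulo translations, the maps of Cai and Lim form a Stiefel manifold, which is $(n-m-1)$-connected. The tropical maps of degree one share this property.

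Let $\mathcal S_1$ be the space of submetries $X_n\to X_m$ of degree one, with the topology of locally uniform convergence. Let $\mathcal H$ be the set of row-stochastic $m\times n$ matrices with at most one non-zero entry in each column. This is a union of products of simplices, indexed by tuples of disjoint non-empty subsets of $[n]$. It is Lovász's complex $\operatorname{Hom}(K_m,K_n)$, which is homotopy equivalent to a wedge of $(n-m)$-spheres (Babson and Kozlov, 2006, Proposition 4.5).

**Corollary 14.** *For $n\ge m\ge3$, the space $\mathcal S_1$ deformation retracts onto a copy of $\operatorname{Hom}(K_m,K_n)$, and so has the homotopy type of a wedge of $(n-m)$-spheres. If $m<n<2m$, the space of all submetries $X_n\to X_m$ has exactly two connected components.*

*Proof.* Each $A\in\mathcal H$ defines $\phi_A\in\mathcal S_1$ by ordinary matrix multiplication. By the uniqueness in Theorem 10, this embeds the compact set $\mathcal H$ in $\mathcal S_1$.

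For $\phi=[f_1,\dots,f_m]\in\mathcal S_1$ and a standard Gaussian vector $G$ in $\mathbb R^n$, put
$$A(\phi)_{ij}=\mathbb E\big[\partial_jf_i(G)\big]=\mathbb E\big[G_j\,(f_i(G)-f_i(0))\big].$$
The first expression shows that row $i$ is a probability vector supported in $J(f_i)$, so $A(\phi)\in\mathcal H$. By (6), each value $f_i(x)-f_i(0)$ depends continuously on $\phi$. The second expression and dominated convergence then show that $A(\phi)$ is continuous in $\phi$.

Convex combinations of topical functions on the same block are topical. So $(1-t)\phi+t\phi_{A(\phi)}$ stays in $\mathcal S_1$, and it defines the required deformation retraction.

If $m<n<2m$, the space of all submetries is $\mathcal S_1\cup(-\mathcal S_1)$. Both parts are connected, and they are separated by the degree, which is continuous by (6). ∎

### 4.3 Implications and an Open Problem: Phylogenetic Trees

For $N\geq4$, tree space $\mathcal T_N\subset X_{\binom N2}$ consists of the classes $[x]$ such that, for all distinct $a,b,c,d\in[N]$, the maximum of
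$$x_{ab}+x_{cd},\qquad x_{ac}+x_{bd},\qquad x_{ad}+x_{bc}$$
is attained at least twice. Each such class contains the leaf metric of one of the $(2N-5)!!$ binary trees, with non-negative edge lengths (Buneman, 1974; Speyer and Sturmfels, 2004).

Tree space contains $[0]$ and every $[-e_{ab}]$, so no affine submetry onto $X_m$, $m\geq2$, is constant on it. Nonlinear submetries behave differently. The construction below uses random quartets and a union bound over trees, a device also used by Alon, Snir and Yuster (2014).

**Theorem 15.** *There is $c_0>0$ such that, for all sufficiently large $N$ and all $3\le m\le c_0N^2$, some submetry $X_{\binom N2}\to X_m$ is constant on $\mathcal T_N$. For any $N\ge4$ and $m\ge3$, a submetry that is constant on $\mathcal T_N$ has degree zero.*

*Proof.* We first record a packing fact. For fixed $k\geq2$ and large $N$, there are at least $(N/3k)^2$ subsets of $[N]$ of size $k$, any two of which share at most one element. Indeed, choose a prime $s\geq k$ between $N/3k$ and $N/k$. Identify $\{0,\dots,k-1\}\times\mathbb Z/s\mathbb Z$ with a subset of $[N]$, and take the graphs of the $s^2$ affine functions $t\mapsto a+bt$.

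Now fix $K$ so large that $[K]$ contains $q\ge(K/12)^2$ quadruples pairwise sharing at most one element, and
$$(2K-5)!!\,(2/3)^q<1.$$
A binary tree displays exactly one of the three splits $ab|cd$ of each quadruple. Choose a split of each quadruple uniformly and independently. A given tree displays none of the chosen splits with probability $(2/3)^q$. By the union bound, the splits can be chosen so that every binary tree displays at least one of them.

To the $r$th chosen split $ab|cd$, associate
$$\gamma_r(x)=\tfrac14\,(x_{ac}+x_{bd}-x_{ad}-x_{bc}).$$
This is a scalar submetry of degree zero, and it vanishes on every tree displaying $ab|cd$. The $\gamma_r$ use disjoint coordinates. So $g=\chi(\gamma_1,\dots,\gamma_q)$ is a scalar submetry of degree zero. It vanishes on $\mathcal T_K$, because at least one $\gamma_r$ vanishes at each tree.

For large $N$, place copies of $g$ on $m\le(N/3K)^2$ sets of $K$ leaves that pairwise share at most one leaf. The copies use disjoint coordinates and vanish on $\mathcal T_N$. Theorem 10 gives the first assertion, with $c_0=(3K)^{-2}$.

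For the second assertion, let $\phi=[f_1,\dots,f_m]$ be constant on $\mathcal T_N$. Fix a leaf $i$, and split the other leaves into $S=\{j:ij\in J(f_1)\}$ and its complement $S'$. Fix $\varepsilon>0$ and real numbers $u_j$ for $j\ne i$. For $j,k\ne i$, define the entries of $x(\alpha,\beta)$ by
$$x_{jk}=\begin{cases}u_j+u_k-\varepsilon&\text{if } j,k\in S\text{ or }j,k\in S',\\ u_j+u_k&\text{otherwise,}\end{cases}\qquad x_{ij}=\begin{cases}u_j+\alpha&\text{if } j\in S,\\ u_j+\beta&\text{if } j\in S'.\end{cases}$$

If $|\alpha-\beta|\le\varepsilon$, then $[x(\alpha,\beta)]\in\mathcal T_N$. To see this, put $u_i=\max(\alpha,\beta)$ and subtract $u_a+u_b$ from each entry $x_{ab}$. This does not affect the four-point condition. In the resulting vector the maximum on every triple is attained at least twice, so it is an ultrametric up to a constant.

The value $f_1(x(\alpha,\beta))$ depends only on $\alpha$, and $f_2(x(\alpha,\beta))$ depends only on $\beta$. Their difference is constant on the strip $|\alpha-\beta|\le\varepsilon$, so both are constant. Set $\alpha=\beta$ and let $\varepsilon\to0$. We find that $f_1\big((u_a+u_b)_{ab}\big)$ does not depend on $u_i$. Since $i$ was arbitrary, it does not depend on $u$ at all. Hence $f_1$ is constant on $\mathbb R\mathbf 1$, and $\lambda=0$. ∎

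Thus, in the range of Theorem 15, allowing all submetries puts every measure in $P_p(\mathcal T_N)$ at distance zero from a point mass. This is a reason to work with $\mathcal S_1$ in applications. The following nonlinear counterpart to a question of Talbut et al. (2023, Section 4.2) is not settled here.

**Open Problem 16.** Which submetries $X_{\binom N2}\to X_{\binom M2}$ of degree one map $\mathcal T_N$ into $\mathcal T_M$?

## 5 Computation

Write $D_p=W^-_{\mathcal S_1}=W^+_{\mathcal S_1}$. By Corollary 11, if $3\le m\le n<2m$, the distance defined by all submetries is the smaller of $D_p(\mu,\nu)$ and $D_p((-\mathrm{id})_*\mu,\nu)$. Although $\mathcal S_1$ is infinite-dimensional for $n>m$, the classification makes $D_p$ a finite optimisation problem for finite data.

**Proposition 17.** *Let $n\ge m\ge3$, and let $\nu=\sum_r\nu_r\delta_{[x^r]}$ and $\mu=\sum_s\mu_s\delta_{[y^s]}$ be finitely supported. Then*
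$$D_p(\mu,\nu)^p=\inf_{J,\,\gamma,\,w}\ \sum_{r,s}\gamma_{rs}\,\|w^r-y^s\|_{\rm tr}^p .$$
*Here $J=(J_1,\dots,J_m)$ ranges over ordered partitions of $[n]$ into non-empty blocks, $\gamma$ ranges over couplings of the weights, and the vectors $w^r\in\mathbb R^m$ satisfy*
$$w^r_i-w^{r'}_i\le\max_{j\in J_i}\,\big(x^r_j-x^{r'}_j\big)\qquad\text{for all }i,r,r'.\tag{8}$$

*Proof.* Given $\phi=[f_1,\dots,f_m]\in\mathcal S_1$, enlarge the sets $J(f_i)$ to a partition and put $w^r_i=f_i(x^r)$. Then (8) follows from (2).

Conversely, given (8), use the extension formula of McShane (1934) in the form
$$f_i(x)=\min_r\Big(w^r_i+\max_{j\in J_i}\,(x_j-x^r_j)\Big).$$
These are topical functions of disjoint blocks, and $f_i(x^r)=w^r_i$ by (8). So they define an element of $\mathcal S_1$ sending $[x^r]$ to $[w^r]$. In both directions, minimising over $\gamma$ gives $W_p(\mu,\phi_*\nu)^p$. ∎

For fixed $J$ and $\gamma$, the problem in $w$ is convex, and for $p=1$ it is a linear program. For simple projections, Talbut et al. (2023, Section 5) treat the corresponding step by gradient heuristics. We make no claim of efficiency for the outer optimisation over $J$ and $\gamma$.

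**Example 18** (The two distances differ). Let $u=(0,0,-1,1)$, and set
$$\nu=\tfrac15\delta_{[-u]}+\tfrac35\delta_{[0]}+\tfrac15\delta_{[u]}\ \text{ on }X_4,\qquad \mu=\tfrac35\delta_{[0]}+\tfrac25\delta_{[-e_3]}\ \text{ on }X_3.$$
The map $[x_1,x_2,\min(x_3,x_4)]$ sends $\nu$ to $\mu$, so $D_p(\mu,\nu)=0$.

The distance defined by simple projections is positive. Otherwise there would be simple projections $M_k$ with $W_p(\mu,(M_k)_*\nu)\to0$, and the weights would force $[M_k0]\to[0]$ and $[M_k(\pm u)]\to[-e_3]$. Each $M_k$ has two affine components, and its remaining component is convex. So $[M_ku+M_k(-u)-2M_k0]$ lies in the closed set $\{[te_i]:t\ge0,\ i\in[3]\}$. This set does not contain the limit $[-2e_3]$.

## 6 Discussion

For targets with at least three coordinates, the equivalence of projection and embedding forces the disjoint blocks in the definition of a simple projection. It does not force the use of maxima within the blocks. Any topical functions may be used instead, and these are the only possibilities up to sign when $n<2m$. From $n=2m$ onwards a continuum of degrees appears, and in large dimensions maps of degree zero can discard all phylogenetic information.

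Besides Open Problem 16, two directions remain. The first is statistical: $\mathcal S_1$ is much larger than the family of simple projections, so the convex step in Proposition 17 may come at a cost in sample size. The second is stability. The proof of Proposition 7 relies on exact equalities, and it gives no quantitative bound on how far an approximate submetry can be from having block form.
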